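# Linear versus Nonlinear Regret under One-bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online stochastic linear optimization when the feedback in each round is one bit drawn from the logit model. Performance can be measured by the *linear* regret, which compares latent rewards, or by the *nonlinear* regret, which compares probabilities of a positive response. The two have been treated as interchangeable, since they agree up to a factor that depends only on the optimal reward $R$. We show that they are in conflict. On every symmetric decision set and at every horizon $T$, the product of the two worst-case regrets of any algorithm is $\Omega(T/R)$. For convex sets, we characterize the trade-off through the modulus of smoothness of the support function, up to a factor $\widetilde O(d^2+R)$. The upper bound comes from an online Newton method that probes actions of small estimated reward. On the unit ball, the optimal product is $\widetilde\Theta(d^2T/R)$, and we find the asymptotic frontier with exact constants. The minimax linear regret on the ball is $\widetilde\Theta(\min\{RT,\ d\sqrt T+dR\})$, whereas previous bounds are exponential in $R$.

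## 1 Introduction

Many online services choose an item, show it to a user, and learn only whether the user liked it. Bandit learning is the usual framework for such problems, and stochastic linear bandits (SLB) extend it to large or infinite sets of items. In round $t$, the learner picks $x_t$ from a decision set $\mathcal D\subset\mathbb R^d$ and earns $x_t^\top w_*$, where $w_*$ is unknown. If this reward is observed with unit noise, regret $\widetilde O(d\sqrt T)$ is achievable (Dani et al., 2008). Throughout, $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $d$, $R$ and $T$.

Zhang et al. (2015) consider the case where the learner sees only $y_t\in\{\pm1\}$, with

$$\Pr[y_t=1\mid x_t]=\mu(x_t^\top w_*),\qquad \mu(z)=\frac1{1+e^{-z}}. \tag{1}$$

Let $h(w)=\max_{x\in\mathcal D}x^\top w$. They define the linear and nonlinear regrets

$$L_T=\sum_{t=1}^T\big(h(w_*)-x_t^\top w_*\big),\qquad N_T=\sum_{t=1}^T\big(\mu(h(w_*))-\mu(x_t^\top w_*)\big). \tag{2}$$

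The first is the utility lost by the users, and the second is the expected number of positive responses lost by the service. When rewards lie in $[-R,R]$, their Lemma 1 gives $4N_T\le L_T\le 2(1+e^R)N_T$. They therefore minimize $L_T$ alone, and obtain $L_T=\widetilde O(e^Rd\sqrt T)$.

Later work on logistic bandits made the factor $e^R$ its main subject, but kept only the objective $N_T$. This leaves a basic question open: *can one algorithm be nearly optimal for both regrets, and if not, which pairs are achievable?*

Our main contribution is an answer to this question for symmetric convex decision sets. Suppose that the optimal reward is about $R$.

- **A product law.** Every algorithm has worst-case regrets whose product is $\Omega(T/R)$. The constant is universal, and there is no condition on the horizon.
- **The trade-off on every convex body.** Up to a factor $\widetilde O(d^2+R)$, the least nonlinear regret compatible with a given linear regret is determined by the modulus of smoothness of $h$.
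- **Sharp results on the ball.** The frontier is the hyperbola $L_TN_T=\widetilde\Theta(d^2T/R)$, and we find its exact asymptotic form. At one end, the linear regret is $\widetilde O(d\sqrt T+dR)$, attained with $O(d)$ time per round and $O(d)$ memory.

In particular, on the ball and for large $T$, an algorithm that is optimal for either regret misses the optimum of the other by a factor $e^{R/2}/\mathrm{poly}(R)$.

The conflict arises because the Fisher information of a bit is $\mu'(z)\le1-\mu(z)$. Information therefore requires negative responses. An action of reward zero is about $e^R$ times more informative than the best action, and costs only $R$ in linear regret. It also costs about half a positive response, which is very large compared with the nonlinear regret of a slightly suboptimal action.

## 2 Related Work

### 2.1 Stochastic Linear Bandits (SLB)

Optimistic algorithms for SLB are analyzed by Dani et al. (2008) and Abbasi-Yadkori et al. (2011). Rusmevichientong and Tsitsiklis (2010) show that separate exploration and exploitation phases give the optimal rate $d\sqrt T$ on the sphere, because the greedy action loses only the square of the estimation error. We use this idea. Curvature plays a related role in linear partial monitoring (Kirschner et al., 2020).

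### 2.2 Logistic Bandits

The nonlinear regret was first bounded by Filippi et al. (2010). Faury et al. (2020) remove $e^R$ from the leading term. Abeille et al. (2021) obtain the leading term $d\sqrt{\mu'(h(w_*))T}$ and a local lower bound, and Faury et al. (2022) attain this rate with online updates. Through the comparison after (2), these results give $L_T=\widetilde O(d\sqrt{e^RT})$ for large $T$, up to factors polynomial in $R$. We know of no better bound on $L_T$, even on the ball. Our results show that the exponential factor is unavoidable for these algorithms, and that other algorithms avoid it.

Liu et al. (2026) study simple regret. They observe that actions of low reward can be very informative, and that algorithms for cumulative nonlinear regret avoid them. Exploration is free in their setting.

### 2.3 Latent Rewards from Binary Feedback

Chen et al. (2025) remove an exponential dependence on the reward range in learning from preferences. Their learner can compare two good actions, which gives an informative bit. In model (1), every good action gives an almost deterministic bit.

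### 2.4 Trade-offs between Objectives

Lattimore (2015) studies the frontier of regrets against different arms. Simchi-Levi and Wang (2023) prove a product bound between regret and estimation error, and arXiv:2612.06557 gives such bounds for confidence intervals in general bandits. Our lower bounds are related in spirit. Here, however, both objectives are cumulative regrets, and they rank all actions in the same order.

### 2.5 Active Learning and One-bit Compressive Sensing (CS)

Querying near the estimated decision boundary is standard in active learning (Balcan et al., 2007), and adaptive thresholds play a similar role in one-bit CS (Baraniuk et al., 2017). The reduction to two-dimensional problems in Section 3.3 follows the dimension coupling of Chen et al. (2017). These works bound the recovery error rather than the regret.

## 3 Equatorial Probing for Logit Model (EPLM)

We present the algorithm, then the upper and lower bounds, and then its implementation.

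### 3.1 The Algorithm

Let $d\ge2$, and let $\mathcal D=-\mathcal D$ be compact and convex with nonempty interior, so that $h$ is a norm. The problem is invariant under linear changes of coordinates. By John's theorem, we may assume that $\mathcal D$ lies in the unit ball and contains the ball of radius $1/\sqrt d$. The learner knows $T$ and a bound $S\ge\max(1,\|w_*\|_2)$, which enters only through logarithms. We write $\|x\|_A^2=x^\top Ax$ and $Y_t=(1+y_t)/2$.

Given $\delta\in(0,1]$, set

$$\Lambda=d\log\Big(1+\frac{S^2T}d\Big),\qquad \gamma=1+50\log\frac1\delta+100\Lambda,\qquad \Gamma=128\gamma\Lambda .$$

The algorithm keeps an estimate $w_t$ and a matrix $Z_t$. Let $\hat x_t\in\arg\max_{x\in\mathcal D}x^\top w_t$ be the greedy action. The candidates for exploration are the estimated equator of $\mathcal D$ and a shrunken greedy action:

$$\mathcal P_t=\{x\in\mathcal D:x^\top w_t=0\}\cup\Big\{\frac{\hat x_t}{\max(1,h(w_t))}\Big\}.$$

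> **Algorithm 1** Equatorial Probing for Logit Model (EPLM)
>
> **Input:** accuracy $\epsilon\in(0,1]$. Set $Z_1=I/S^2$ and $w_1=0$. For $t=1,\dots,T$:
>
> 1. Find $z_t\in\arg\max_{x\in\mathcal P_t}\|x\|_{Z_t^{-1}}$, and let $\omega_t=\sqrt\gamma\,\|z_t\|_{Z_t^{-1}}$.
> 2. If $\omega_t\le\epsilon/8$, play $x_t=\hat x_t$ and leave $w_t$ and $Z_t$ unchanged.
> 3. Otherwise *probe*: play $x_t=z_t/\max(1,\omega_t)$, and set
> $$Z_{t+1}=Z_t+x_tx_t^\top,\qquad w_{t+1}=w_t+10\big(Y_t-\mu(x_t^\top w_t)\big)Z_{t+1}^{-1}x_t .$$

The update is the variant of the online Newton step (Hazan et al., 2007) used by Zhang et al. (2015), without the projection. The difference lies in the data it receives. With high probability, every probe has true reward in $[-2,2]$. Their curvature parameter, of order $e^{-R}$, can therefore be replaced by $1/10$.

### 3.2 Theoretical Guarantees

The modulus of smoothness of $h$ is

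$$\rho(\tau)=\max\Big\{\frac{h(u+\tau v)+h(u-\tau v)}2-1:\ h(u)=h(v)=1\Big\}.$$

It is convex and nondecreasing with $\rho(0)=0$, so $a\mapsto a\rho(b/a)$ is nonincreasing. We use two classical facts, due to Lindenstrauss and to Figiel (see Lindenstrauss and Tzafriri, 1979, Section 1.e). For every norm in dimension at least two, and a universal constant $C_0$,

$$\sqrt{1+\tau^2}-1\le\rho(\tau)\le\tau,\qquad \rho(\lambda\tau)\le C_0\lambda^2\rho(\tau)\quad(\lambda\ge1). \tag{3}$$

The first inequality is an equality for the ball.

Fix $R\ge2$ and define

$$\mathcal W_R=\{w:R\le h(w)\le R+1\},\qquad g(\epsilon)=R\rho(\epsilon/R).$$

By (3), $\epsilon^2/(3R)\le g(\epsilon)\le\epsilon$ for $\epsilon\le1$. For a possibly randomized algorithm, let

$$\bar L=\sup_{w_*\in\mathcal W_R}\mathrm E[L_T],\qquad \bar N=\sup_{w_*\in\mathcal W_R}\mathrm E[N_T].$$

The frontier is $N^*(\ell)=\inf\{\bar N:\bar L\le\ell\}$. On $\mathcal W_R$ we run EPLM with $S=\sqrt d(R+1)$ and $\delta=1/T$, so that $\Gamma=\widetilde O(d^2)$.

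**Theorem 1** *Let $r=h(w_*)>0$. With probability at least $1-\delta$, EPLM probes at most $\Gamma/\epsilon^2$ times, and every other round satisfies $r-x_t^\top w_*\le\min\{\epsilon/2,\ r\rho(\epsilon/r)\}$. Consequently,*

$$\bar L\le\frac{6R\Gamma}{\epsilon^2}+Tg(\epsilon),\qquad \bar N\le\frac{2\Gamma}{\epsilon^2}+2e^{-R}Tg(\epsilon).$$

Tuning $\epsilon$ gives linear regret $\widetilde O(R^{1/3}(dT)^{2/3}+Rd^2)$ on every symmetric convex body, whenever $h(w_*)\le R$. The next theorem shows that both probing costs are necessary.

**Theorem 2** *There is a universal constant $c\in(0,1]$ with the following property. If $0<\epsilon\le1/8$ and $Tg(\epsilon)\le c\sqrt{e^RT}$, then every algorithm with $\bar L\le Tg(\epsilon)$ satisfies*

$$\bar N\ge\frac c{\epsilon^2}\qquad\text{and}\qquad\bar L\ge\frac{cR}{\epsilon^2}.$$

**Corollary 3** *Let $0<\epsilon\le1/8$ and $\ell=Tg(\epsilon)\le c\sqrt{e^RT}$. If $\ell<cR/\epsilon^2$, no algorithm has $\bar L\le\ell$. If $\ell\ge48R\Gamma/\epsilon^2$, then*

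$$\frac c{\epsilon^2}\le N^*(\ell)\le\frac{8\Gamma+3R}{\epsilon^2}.$$

For example, let $\mathcal D$ be the $\ell_q$-ball with $2\le q\le\infty$, and let $1/p+1/q=1$. Then $\rho(\tau)$ is of order $\tau^p$ for $\tau\le1$, and the frontier is $(T/\ell)^{2/p}R^{-2/q}$, up to a factor $\widetilde O(d^2+R)$.

**Corollary 4** *There is a universal constant $c'>0$ such that, for every $\mathcal D$, $R\ge2$ and $T\ge1$, every algorithm satisfies*

$$\bar L\cdot\bar N\ge\frac{c'T}R .$$

Restricting the actions cannot help the learner. Theorem 2 and Corollary 4 therefore hold for every compact symmetric set that spans $\mathbb R^d$, including finite sets. Since $\bar N=\Omega(e^{-R}\bar L)$, Corollary 4 also gives $\bar N=\Omega(\sqrt{e^{-R}T/R})$. For large $T$, the algorithms of Section 2.2 reach this level up to logarithms and factors polynomial in $d$ and $R$. They occupy the end of the frontier where $\ell$ is about $\sqrt{e^RT}$.

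On the ball, we also obtain the correct dependence on $d$.

**Theorem 5** *Let $\mathcal D$ be the unit ball. Every algorithm satisfies*

$$\bar L\cdot\Big(\bar N+\frac{(d-1)^2}{R(R+2)}\Big)\ge\frac{(d-1)^2\,T}{2(R+2)},$$

*even if both suprema are restricted to $\|w_*\|_2=R$. Moreover,*

$$N^*(\ell)=\widetilde\Theta\Big(\frac{d^2T}{R\ell}\Big)\qquad\text{for}\qquad\sqrt{12\Gamma T}\le\ell\le\min\Big\{\frac TR,\ d\sqrt{\frac{e^RT}R}\Big\}.$$

The next theorem determines the minimax rate of the original problem of Zhang et al. (2015) on the ball.

**Theorem 6** *Let $\mathcal D$ be the unit ball. For all $d\ge2$, $R>0$ and $T\ge1$,*

$$\inf_{\mathrm{algorithms}}\ \sup_{\|w_*\|_2\le R}\mathrm E[L_T]=\widetilde\Theta\big(\min\{RT,\ d\sqrt T+dR\}\big).$$

*The upper bound is attained with $O(d)$ time per round and $O(d)$ memory.*

Finally, we give exact constants. Fix $R>0$ and weights $\alpha,\beta\ge0$, not both zero. Let $V_T(\zeta)$ be the minimax value of $\mathrm E[\alpha L_T+\beta N_T]$ over the shell $|\,\|w_*\|_2-R\,|\le\zeta$.

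**Theorem 7** *Let $\mathcal D$ be the unit ball, and put*

$$\phi(z)=\alpha z+\beta\mu(z),\qquad p_\phi=\inf_{|s|<1}\frac{\phi(R)-\phi(Rs)}{\mu'(Rs)(1-s^2)}.$$

*Then*

$$\lim_{\zeta\to0}\liminf_{T\to\infty}\frac{V_T(\zeta)}{\sqrt T}=\lim_{\zeta\to0}\limsup_{T\to\infty}\frac{V_T(\zeta)}{\sqrt T}=(d-1)\sqrt{\frac{2\phi'(R)\,p_\phi}R}.$$

Algorithms can be mixed, so the achievable region is convex, and Theorem 7 gives all of its supporting lines. For the linear regret alone, the coefficient of $(d-1)\sqrt T$ is

$$\sqrt{\frac2{\max_{|s|\le1}\mu'(Rs)(1+s)}}\ \in\ [2,\,2\sqrt2]\qquad\text{for every }R>0 .$$

For the nonlinear regret alone, it is $(1+o(1))\sqrt{2\mu'(R)/R}$ as $R\to\infty$. The constant in the lower bound of Abeille et al. (2021) must thus be allowed to depend on $R$. Section 4.7 also shows that the constant in Theorem 5 is sharp as $R\to\infty$.

### 3.3 Implementation Issues

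**Finding the Probe.** On an ellipsoid, Step 1 is an eigenvector computation. In general, it maximizes a convex function. We may instead maximize $\|Z_t^{-1/2}x\|_\infty$ over $\mathcal P_t$, which takes $d$ linear optimizations over the equator, and divide the threshold $\epsilon/8$ by $\sqrt d$. This multiplies the bound on the number of probes by $d$. It is the analogue of the enlarged confidence region of Dani et al. (2008).

**Sweeping Over Planes.** On the ball, a *sweep* with accuracy $\epsilon$ starts from $u_1=e_1$. For $i=2,\dots,d$, it runs a fresh copy of EPLM on the unit disc of $\mathrm{span}(u_{i-1},e_i)$ until the test in Step 2 succeeds. It then lets $u_i$ be the greedy action, chosen as a unit vector. The sweep returns $u_d$ and the norm $\hat r$ of the last estimate.

We perform sweeps with $\epsilon=1,\frac12,\frac14,\dots$ until

$$\hat r\ge\sqrt T\epsilon^2+\epsilon, \tag{4}$$

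and then play $u_d$ in all remaining rounds. Every copy uses $S=\max(R,1)$ and $\delta=1/T^2$. All matrices are $2\times2$, so the time per round and the memory are $O(d)$. This is the algorithm of Theorem 6.

## 4 Analysis

This section proves the theorems, and the appendix proves the corollaries. We use the facts that $e^{-|z|}/4\le\mu'(z)\le e^{-|z|}$ and that $\log\mu'$ is $1$-Lipschitz. The latter gives, for $\Delta\ge0$,

$$\mu(z+\Delta)-\mu(z)\ge\mu'(z)(1-e^{-\Delta})\ge\mu'(z)\frac\Delta{1+\Delta}. \tag{5}$$

### 4.1 Proof of Theorem 1

The first lemma gives a confidence region and counts the probes.

**Lemma 8** *With probability at least $1-\delta$, we have $\|w_t-w_*\|_{Z_t}^2\le\gamma$ for all $t\le T+1$. The number of probes is always at most $\Gamma/\epsilon^2$.*

The second shows that accuracy on $\mathcal P_t$ is enough to certify the greedy action.

**Lemma 9** *If $|x^\top(w_*-w_t)|\le\epsilon/8$ for all $x\in\mathcal P_t$, then $r-\hat x_t^\top w_*\le\min\{\epsilon/2,\ r\rho(\epsilon/r)\}$.*

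On the event of Lemma 8, the Cauchy–Schwarz inequality gives $|x^\top(w_*-w_t)|\le\omega_t$ for all $x\in\mathcal P_t$. Lemma 9 then applies to every round without a probe, which proves the first claim.

Now let $w_*\in\mathcal W_R$. Since $r\ge R$, such a round has linear regret at most $g(\epsilon)$. Its reward is at least $R-1/2$, so its nonlinear regret is at most $e^{1/2-R}g(\epsilon)$. A probe costs at most $2(R+1)\le3R$ in linear regret and $1$ in nonlinear regret. The failure event has probability at most $1/T$, and adds at most $3R$ and $1$ to the expectations. The bounds follow because $\Gamma/\epsilon^2\ge1$. ∎

### 4.2 Proof of Lemma 8

All sums here are over probing rounds. Let $q_t=\|x_t\|_{Z_t^{-1}}^2$. The matrix determinant lemma and the AM–GM inequality give

$$\sum_t\log(1+q_t)=\log\frac{\det Z_{T+1}}{\det Z_1}\le\Lambda. \tag{6}$$

Each probe has $\gamma q_t=\min(1,\omega_t)^2\in[\epsilon^2/64,1]$. Hence $\log(1+q_t)\ge q_t/2\ge\epsilon^2/(128\gamma)$, and (6) bounds the number of probes.

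Let $a_t=x_t^\top(w_t-w_*)$ and $n_t=Y_t-\mu(x_t^\top w_*)$. By Hoeffding's lemma, $\exp\big(\frac1{50}\sum_{i\le t}(20n_ia_i-a_i^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,

$$\sum_{i\le t}(20n_ia_i-a_i^2)\le50\log\frac1\delta\qquad\text{for all }t. \tag{7}$$

On this event, we show by induction that $E_t=\|w_t-w_*\|_{Z_t}^2\le\gamma$. We have $E_1\le1$. Suppose that $E_t\le\gamma$ and round $t$ is a probe. Then $|x_t^\top w_t|\le1$ and $|a_t|\le\sqrt{\gamma q_t}\le1$. Since $\mu'\ge1/10$ on $[-2,2]$,

$$\big(\mu(x_t^\top w_t)-\mu(x_t^\top w_*)\big)a_t\ge a_t^2/10 .$$

We also have $\|x_t\|_{Z_{t+1}^{-1}}^2=q_t/(1+q_t)\le\log(1+q_t)$. Expanding the update gives

$$
\begin{aligned}
E_{t+1}&\le E_t+a_t^2+20\big(Y_t-\mu(x_t^\top w_t)\big)a_t+100\|x_t\|_{Z_{t+1}^{-1}}^2\\
&\le E_t+(20n_ta_t-a_t^2)+100\log(1+q_t).
\end{aligned}
$$

Summing over the probes up to $t$, and using (6) and (7), we get $E_{t+1}\le\gamma$. ∎

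### 4.3 Proof of Lemma 9

Write $\theta=\epsilon/8$, $w=w_t$, $\hat x=\hat x_t$ and $b=\hat x^\top w_*$. Applying the hypothesis to the shrunken greedy action gives

$$|b-h(w)|\le\theta\max(1,h(w)), \tag{8}$$

so $b\ge-\theta$.

If $w=0$, then $\mathcal P_t=\mathcal D$, so $r\le\theta$ and $r-b\le2\theta$. Otherwise, put $w'=bw/h(w)$ and $f=w_*-w'$, so that $\hat x^\top f=0$. For $x\in\mathcal D$, the point

$$z=\frac12\Big(x-\frac{x^\top w}{h(w)}\hat x\Big)$$

lies in $\mathcal D$ and satisfies $z^\top w=0$. Moreover, $x^\top f=2z^\top w_*$. Hence $h(f)\le2\theta$ and $r\le|b|+2\theta$. In both cases, $r-b\le4\theta=\epsilon/2$.

If $r\le4\theta$, then (3) gives $r\rho(\epsilon/r)\ge\epsilon-r\ge4\theta$, and we are done. If $r>4\theta$, then $w\ne0$ and $|b|>2\theta$. Thus $b$ is positive and $b\ge r-2\theta\ge r/2$. Since $h(w')=b$ and $h(w'-f)\ge\hat x^\top(w'-f)=b$,

$$r-b\le h(w'+f)+h(w'-f)-2b\le2b\,\rho(2\theta/b)\le r\rho(4\theta/r)\le r\rho(\epsilon/r).\qquad∎$$

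### 4.4 Proof of Theorem 2

Write $g=g(\epsilon)$. By the definition of $\rho$, there are $w_0$ and $v$ with

$$h(w_0)=R,\qquad h(v)=\epsilon,\qquad h(w_0+v)+h(w_0-v)=2R+2g .$$

We first remove the part of $v$ that an optimal action could detect. Let $x_0\in\mathcal D$ satisfy $x_0^\top w_0=R$, and set $a=x_0^\top v/R$ and $f=v-aw_0$. Then $|a|\le1/16$, $x_0^\top f=0$ and $h(f)\le2\epsilon$.

The function $G(\lambda)=h(w_0+\lambda f)-R$ is convex and nonnegative, with $G(0)=0$. Since $w_0\pm v=(1\pm a)w_0\pm f$,

$$2g=(1+a)G\Big(\frac1{1+a}\Big)+(1-a)G\Big(\frac{-1}{1-a}\Big)\le\frac{G(4)+G(-4)}4 .$$

Let $w_\pm=w_0\pm4f$. Both belong to $\mathcal W_R$, because $0\le G(\pm4)\le8\epsilon\le1$. For $j\in\{0,+,-\}$, let $\Delta_j(x)=h(w_j)-x^\top w_j$, and let $P_j$ be the law of the interaction under $w_j$. For every $x\in\mathcal D$,

$$\Delta_+(x)+\Delta_-(x)=G(4)+G(-4)+2\Delta_0(x)\ge8g .$$

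**The Learner Must Collect Information.** Let $A$ be the event $\sum_t\Delta_+(x_t)\ge4gT$. Since $\bar L\le gT$, Markov's inequality gives $P_+(A)\le1/4$ and $P_-(A^c)\le1/4$. One of $P_\pm$ is therefore at total variation distance at least $1/4$ from $P_0$. By Pinsker's inequality, $\mathrm{KL}(P_0\|P_\pm)\ge1/8$ for that sign.

The divergence between Bernoulli laws with logits $z$ and $z+b$ is at most $\frac12e^{|b|}\mu'(z)b^2$. Here $|b|=4|x_t^\top f|\le1$, so the chain rule gives

$$\mathrm E_0\sum_{t=1}^T\mu'(x_t^\top w_0)\,(x_t^\top f)^2\ge\frac1{64e}. \tag{9}$$

We split this sum according to the size of $\Delta_0(x_t)$.

**Rounds with $\Delta_0(x_t)\le1$.** For $x\in\mathcal D$ and $\lambda\ge1$, we have $x^\top(w_0\pm\lambda f)\le R+G(\pm\lambda)$. With (3), this implies

$$\lambda|x^\top f|\le\Delta_0(x)+G(\lambda)+G(-\lambda)\le\Delta_0(x)+2R\rho(2\lambda\epsilon/R)\le\Delta_0(x)+8C_0\lambda^2g .$$

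Taking $\lambda^2=1+\Delta_0(x)/g$ gives $(x^\top f)^2\le C_1g\,(g+\Delta_0(x))$, where $C_1=(1+8C_0)^2$. In these rounds, $\mu'(x_t^\top w_0)\le e^{1-R}$. Their contribution to (9) is thus at most

$$C_1e^{1-R}g\,(gT+\bar L)\le2C_1e^{1-R}g^2T\le2eC_1c^2 .$$

This is at most $1/(128e)$ when $c$ is small enough.

**Rounds with $\Delta_0(x_t)>1$.** Write $z=x_t^\top w_0$ and $\Delta=R-z$. By (5), $\mu'(z)\le2(\mu(R)-\mu(z))$. Also, $R\le\Delta(1+|z|)\le\Delta e^{|z|}$, so $\mu'(z)\le\Delta/R$. Since $(x_t^\top f)^2\le4\epsilon^2$, these rounds contribute at most $4\epsilon^2\min\{2\bar N,\bar L/R\}$.

This last quantity must be at least $1/(128e)$. Decreasing $c$ if necessary completes the proof. ∎

### 4.5 Proof of Theorem 5

We use a van Trees inequality (Gill and Levit, 1995) on the sphere; see Jupp (2010) for general manifolds. Put $k=d-1$.

**Lemma 10** *Let $R>0$ and $w_*=Ru$, where $u$ is uniform on the unit sphere. For any algorithm on the unit ball, let $s_t=x_t^\top u$ and $J=R^2\sum_{t=1}^T\mathrm E[\mu'(Rs_t)(1-s_t^2)]$. Then*

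$$\mathrm E[L_T]\ge\frac{RTk^2}{2(J+k^2)} .$$

**Proof** Given the internal randomness of the algorithm, each $x_t$ is a function of the earlier bits. Let $p_u$ be the probability of the observed bit sequence. Its logarithmic gradient along the sphere is

$$\Psi=R\sum_{t=1}^T\big(Y_t-\mu(Rs_t)\big)(x_t-s_tu).$$

The summands are martingale differences given $u$, so $\mathrm E\|\Psi\|_2^2\le J$.

For fixed $x$, the function $u\mapsto x^\top u$ has spherical gradient $x-(x^\top u)u$ and spherical Laplacian $-k\,x^\top u$. We apply Green's identity to this function and $p_u$, sum over bit sequences, and average over the randomness. This gives

$$k\,\mathrm E[s_t]=\mathrm E\big[\Psi^\top(x_t-s_tu)\big].$$

With $\bar s=\mathrm E[s_t]$, the Cauchy–Schwarz and Jensen inequalities give $k^2\bar s^2\le J(1-\bar s^2)$. Hence

$$1-\bar s\ge\frac{1-\bar s^2}2\ge\frac{k^2}{2(J+k^2)}.$$

Multiplying by $R$ and summing over $t$ proves the lemma. ∎

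Applying (5) with $\Delta=R(1-s)$ gives

$$\mu'(Rs)(1-s^2)\le\Big(1-s^2+\frac{1+s}R\Big)\big(\mu(R)-\mu(Rs)\big)\le\Big(1+\frac2R\Big)\big(\mu(R)-\mu(Rs)\big).$$

Thus $J\le R(R+2)\bar N$, and Lemma 10 gives the product bound. For $\ell\le T/R\le RT/4$, it implies $N^*(\ell)\ge k^2T/(4(R+2)\ell)$.

For the upper bound, apply Theorem 1 with $\epsilon^2=R\ell/T\le1$. On the ball, $g(\epsilon)\le\epsilon^2/(2R)$. In the stated range of $\ell$, we obtain

$$\bar L\le\frac{6\Gamma T}\ell+\frac\ell2\le\ell,\qquad \bar N\le\frac{2\Gamma T}{R\ell}+e^{-R}\ell\le\frac{(2\Gamma+d^2)T}{R\ell}.\qquad∎$$

### 4.6 Proof of Theorem 6

**Lower Bound.** Let $L=\mathrm E[L_T]$ under the prior of Lemma 10. Since $\mu'\le1/4$ and $1-s^2\le2(1-s)$, we have $J\le RL/2$. The lemma gives $L(RL+2k^2)\ge RTk^2$, and so

$$L\ge\min\{RT/4,\ k\sqrt{T/2}\}.$$

Next, given the internal randomness, $x_t$ takes at most $2^{t-1}$ values. For fixed $x$ in the ball, $x^\top u$ is sub-Gaussian with variance proxy $1/d$. The maximal inequality gives $\mathrm E[s_t]\le\sqrt{2(t-1)(\log2)/d}$, which is at most $1/2$ when $t-1\le d/6$. Thus $L\ge\frac R2\min\{T,d/6\}$. The two bounds together prove the claim.

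**Upper Bound.** We analyze the sweeps of Section 3.3. Let $r=\|w_*\|_2$. The regret is always at most $2rT$, so we may assume that $r\ge d/\sqrt T$.

Each copy of EPLM faces model (1) with the projection of $w_*$ onto its plane. Let $\Gamma_2=O(\log^2(2ST))$ be its value of $\Gamma$. Each copy begins with a probe, so at most $T$ copies are used. With probability at least $1-1/T$, the event of Lemma 8 holds for all of them. The complementary event adds at most $2r$ to the expected regret.

Consider a completed sweep, and let $\theta=\epsilon/8$. Let $v_i$ be a unit vector orthogonal to $u_i$ in $\mathrm{span}(u_{i-1},e_i)$. It lies on the final equator of that copy, so $|v_i^\top w_*|\le\theta$. By induction, $v_2,\dots,v_d,u_d$ is an orthonormal basis. With $b=u_d^\top w_*$, this and (8) give

$$r^2-b^2\le d\theta^2,\qquad|b-\hat r|\le\theta\max(1,\hat r).$$

If (4) holds, then $b\ge\hat r/2$ and $r-b\le d\theta^2/\hat r\le d/\sqrt T$. The remaining rounds then cost at most $d\sqrt T$.

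If (4) fails, then

$$r\le|b|+\sqrt d\,\theta\le\tfrac98\hat r+(1+\sqrt d)\theta\le2\sqrt T\epsilon^2+2\sqrt d\,\epsilon .$$

So either $r\le4\sqrt T\epsilon^2$ or $r\le4\sqrt d\,\epsilon$. In the second case, $r/\epsilon^2\le16d/r$. In both cases, $r/\epsilon^2\le16\sqrt T$. Every sweep after the first therefore starts with $r/\epsilon^2\le64\sqrt T$.

A sweep costs at most $2rd\Gamma_2/\epsilon^2$, and these bounds grow geometrically. The expected regret is $O(\Gamma_2(dr+d\sqrt T))$. ∎

### 4.7 Proof of Theorem 7

Let $0<\zeta\le R/2$ and $k=d-1$.

**Lower Bound.** Draw $w_*$ from the prior $\pi(w)\propto(1-\|w-Re_1\|_2^2/\zeta^2)_+^4$. After round $T$, the posterior density is $q(w)\propto\pi(w)\prod_t\mu(y_tx_t^\top w)$. Let $\bar w$ be its mean, and define

$$u=\frac{\bar w}{\|\bar w\|_2},\quad P=I-uu^\top,\quad s_t=x_t^\top u,\quad H=\sum_t\mu'(Rs_t)(1-s_t^2),\quad M=\mathrm E_q\|Pw\|_2^2 .$$

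On the support of $\pi$, we have $\|w-Ru\|_2\le3\zeta$, and hence $|x_t^\top w-Rs_t|\le3\zeta$.

The density $q$ is twice continuously differentiable with compact support. Integration by parts gives

$$k=-\mathrm E_q\big[(Pw)^\top\nabla\log q\big],\qquad \mathrm E_q\|P\nabla\log q\|_2^2=-\mathrm E_q\,\mathrm{tr}(P\nabla^2\log q).$$

Now $-\nabla^2\log q=\sum_t\mu'(x_t^\top w)x_tx_t^\top-\nabla^2\log\pi$, and $\|Px_t\|_2^2\le1-s_t^2$. The Cauchy–Schwarz inequality therefore gives

$$k^2\le e^{3\zeta}M(H+Q),\qquad\text{where }Q=d\,\mathrm E_q\|\nabla^2\log\pi\|_{\mathrm{op}}. \tag{10}$$

The mean $\mathrm E[Q]=d\,\mathrm E_\pi\|\nabla^2\log\pi\|_{\mathrm{op}}$ is finite and independent of $T$ and of the algorithm.

Let $m_t$ be the average of $\phi'$ over $[Rs_t,R]$, with $m_t=\phi'(R)$ if $s_t=1$. Then $m_t\ge\phi'(R)$. Since $\log\phi'$ is $1$-Lipschitz,

$$\phi(\|w\|_2)-\phi(x_t^\top w)\ge e^{-3\zeta}m_t\big(\|w\|_2-x_t^\top w\big).$$

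Furthermore, $\|w\|_2-u^\top w\ge\|Pw\|_2^2/(2\|w\|_2)$, so

$$\mathrm E_q\big[\|w\|_2-x_t^\top w\big]=\mathrm E_q\big[\|w\|_2-u^\top w\big]+\|\bar w\|_2(1-s_t)\ge\frac M{2(R+\zeta)}+(R-\zeta)(1-s_t).$$

By the definition of $p_\phi$, we have $\sum_tm_tR(1-s_t)\ge p_\phi H$. Let $c_\zeta=e^{-6\zeta}(1-\zeta/R)$. Using (10) and then the AM–GM inequality, the posterior expectation of $\alpha L_T+\beta N_T$ is at least

$$c_\zeta\Big(p_\phi H+\frac{T\phi'(R)k^2}{2R(H+Q)}\Big)\ge c_\zeta\Big(k\sqrt{\frac{2\phi'(R)p_\phi T}R}-p_\phi Q\Big).$$

We take expectations, let $T\to\infty$, and then let $\zeta\to0$.

**Upper Bound.** Fix $s\in(-1,1)$ and $\nu>0$, and write $r=\|w_*\|_2$. All error terms below are uniform over the shell.

To estimate $x^\top w_*$, we play $x$ for $m$ rounds, clip the frequency of positive responses to $[\mu(-2R),\mu(2R)]$, and apply $\mu^{-1}$. By Hoeffding's inequality and Taylor expansion, the error has sub-Gaussian tails at scale $O(m^{-1/2})$, mean $O(1/m)$, and second moment $(1+o(1))/(m\mu'(x^\top w_*))$. The algorithm has three phases.

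1. Play each coordinate vector $\lceil T^{2/5}\rceil$ times to obtain an estimate $\tilde w$. Except with probability $o(1/T)$, we have $\|\tilde w-w_*\|_2\le T^{-1/6}$. We condition on such a $\tilde w$.
2. Let $u=\tilde w/\|\tilde w\|_2$, and let $v_1,\dots,v_k$ be an orthonormal basis of $u^\perp$. Play each action $su\pm\sqrt{1-s^2}\,v_i$ for $\lceil\nu\sqrt T/2\rceil$ rounds. Let $\hat a_i$ be the difference of the two estimates, divided by $2\sqrt{1-s^2}$.
3. Put $\hat w=\tilde w+\sum_i\hat a_iv_i$, and play $\hat x=\hat w/\|\hat w\|_2$ in the remaining rounds.

The actions of the second phase have rewards $rs+o(1)$. With $P=I-uu^\top$, we get

$$\mathrm E\|P(\hat w-w_*)\|_2^2=\frac{(1+o(1))\,k}{\nu\sqrt T\,\mu'(rs)(1-s^2)} .$$

Normalization is $1$-Lipschitz outside the open unit ball. Applying it to $\hat w/(u^\top\hat w)$ and $w_*/(u^\top w_*)$ gives

$$\Big\|\hat x-\frac{w_*}r\Big\|_2\le\Big\|\frac{P\hat w}{\|\tilde w\|_2}-\frac{Pw_*}{u^\top w_*}\Big\|_2\le\frac{\|P(\hat w-w_*)\|_2}{\|\tilde w\|_2}+O(T^{-1/3}).$$

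The last step holds because $\|Pw_*\|_2$ and $|u^\top w_*-\|\tilde w\|_2|$ are both at most $T^{-1/6}$.

The linear regret of $\hat x$ is $\Delta=\frac r2\|\hat x-w_*/r\|_2^2$, and $\mathrm E[\Delta^2]=O(1/T)$. Its weighted regret is $\phi'(r)\Delta+O(\Delta^2)$. Adding the three phases,

$$\mathrm E[\alpha L_T+\beta N_T]\le k\sqrt T\Big(\nu\big(\phi(r)-\phi(rs)\big)+\frac{\phi'(r)}{2r\nu\,\mu'(rs)(1-s^2)}+o(1)\Big). \tag{11}$$

Letting $\zeta\to0$ and optimizing over $\nu$ and $s$ completes the proof. ∎

For fixed $s$ and $\nu$, this algorithm does not depend on $\alpha$ or $\beta$, so (11) bounds both regrets at once. Take $r=R$, $s=(\log R)/R$ and $\nu=1/R$. As $R\to\infty$, the coefficients of $k\sqrt T$ are $(1+o(1))R/2$ for $L_T$ and $(1+o(1))/R^2$ for $N_T$. Their product is $(1+o(1))/(2R)$, which matches Theorem 5 on the sphere $\|w_*\|_2=R$.

## 5 Conclusions

The linear and nonlinear regrets of the logit model rank actions identically, but they put very different prices on information. We have shown that their product is $\Omega(T/R)$ on every symmetric decision set, and that the modulus of smoothness governs the trade-off on convex sets. On the ball, we have found the exact asymptotic frontier and removed the exponential factor from the linear regret.

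Two questions remain. For general convex bodies, our upper and lower bounds differ by a factor $\widetilde O(d^2+R)$. Our analysis also uses symmetry, which ensures that informative actions exist. It does not cover decision sets on which every action is rarely liked.

## Appendix A. Proof of Corollary 3

The impossibility claim and the lower bound are Theorem 2. For the upper bound, run EPLM with accuracy $\epsilon/2$. By convexity, $g(\epsilon/2)\le g(\epsilon)/2$. Theorem 1 gives

$$\bar L\le\frac{24R\Gamma}{\epsilon^2}+\frac\ell2\le\ell,\qquad\bar N\le\frac{8\Gamma}{\epsilon^2}+e^{-R}\ell .$$

Finally, $\ell^2\le e^RT$ implies $e^{-R}\ell\le T/\ell=1/g(\epsilon)\le3R/\epsilon^2$. ∎

## Appendix B. Proof of Corollary 4

The law of $x_1$ does not depend on $w_*$. Averaging the first round over $w_*$ and $-w_*$ gives $\bar L\ge R$ and $\bar N\ge\mu(R)-1/2\ge1/3$. We distinguish three cases.

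- If $\bar L\ge Tg(1/8)$, then $\bar L\ge T/(192R)$, so $\bar L\bar N\ge T/(576R)$.
- If $\bar L>c\sqrt{e^RT}$, we use $\bar N\ge\mu'(R+1)\bar L\ge e^{-R-1}\bar L/4$ to get $\bar L\bar N\ge c^2T/(4e)$.
- Otherwise, by continuity, $\bar L=Tg(\epsilon)\le c\sqrt{e^RT}$ for some $\epsilon\in(0,1/8)$. Theorem 2 gives $\bar L\bar N\ge cTg(\epsilon)/\epsilon^2\ge cT/(3R)$. ∎
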